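# Knowledge Distillation as Residual Denoising: The Minimax Value of a Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled student learns from two imperfect sources: labels, which are unbiased but noisy, and teacher probabilities, which are noiseless but biased. We determine the best possible use of both. For every student class, given $n$ labels, a black-box teacher with root mean squared error $\varepsilon$, and enough unlabeled inputs, the minimax excess misclassification risk equals $\varepsilon R_{\lceil n\varepsilon^2\rceil}$ up to universal constants. Here $R_k$ is the worst-case Rademacher complexity of the class at sample size $k$. For rich students this rate is polynomially faster than either source gives alone, and in general neither mixing soft and hard losses nor orthogonal loss correction attains it. We attain it, without knowing $\varepsilon$, by denoising the teacher's residuals before correcting the loss. The same method gives minimax rates for logit matching, distillation on synthetic data, and self-distillation under misspecification.

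## 1 Introduction

Knowledge distillation (KD) fits a small student model to the predictions of a more accurate teacher (Bucila et al., 2006; Ba & Caruana, 2014; Hinton et al., 2015). The distilled student is often better than the same model fit to the labels.

Dao et al. (2021) analyzed this effect by treating the teacher as a plug-in estimate of a nuisance function, the Bayes class probabilities. Plain distillation inherits the teacher's bias. An orthogonal correction, built from the residuals between labels and teacher, removes that bias to first order but brings back the label noise. They proposed shrinking the correction to balance the two. Their analysis leaves open how much a teacher of a given accuracy can help, and whether such a balance is the best way to use it.

We answer both questions for every student class. Let $R_k$ be the worst-case Rademacher complexity of the class at sample size $k$. Training on $n$ labels gives excess misclassification risk of order $R_n$. Imitating a teacher with error $\varepsilon$ gives order $\varepsilon R_1$. In Sec. 3 we show that, with enough unlabeled inputs, the minimax excess risk is
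$$\varepsilon\,R_{\lceil n\varepsilon^2\rceil}\tag{1}$$
up to universal constants. If $R_k\asymp k^{-\alpha}$ with $\alpha<1/2$, then (1) is the *product* $\varepsilon^{1-2\alpha}n^{-\alpha}$ for $\varepsilon\ge n^{-1/2}$. We also exhibit such a class on which every correction that treats the labels one at a time incurs at least the *minimum* of $\varepsilon$ and $n^{-\alpha}$, up to a constant.

In Sec. 4 we attain (1) with one change to the corrected loss: we replace the raw residuals by denoised residuals. We then find the minimax rate for the logit loss studied by Dao et al. We also take up two questions from their conclusion, obtaining minimax rates for synthetic augmentation and for self-distillation. The self-distillation result uses neither unlabeled data nor an external teacher.

**Related work.** Menon et al. (2020) bound the student's risk through the teacher's distance to the Bayes probabilities. Dao et al. (2021) obtain fast rates using the orthogonal learning framework of Foster & Syrgkanis (2023). Prediction-powered inference (Angelopoulos et al., 2023) and weighted training on surrogate data (Jain et al., 2024) use related corrections. Xie et al. (2026) study the effect of distillation on optimization.

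Two recent minimax results are closest to ours. Zhou (2026) finds the rate $\min\{\varepsilon^2,n^{-2\beta/(2\beta+d)}\}$ for smooth regression assisted by a black box. Yamamoto & Wainwright (2026) prove that a residual-based method is optimal for kernel student–teacher pairs. Neither treats arbitrary student classes.

Our formulation follows the structure-agnostic model of Balakrishnan et al. (2023). They and Jin & Syrgkanis (2025) show that first-order debiasing is optimal for many scalar targets. We find that this can fail for rich function-valued targets. Exponents like ours arise when a smooth density is estimated against smooth test functions (Singh et al., 2018; Liang, 2021), through truncation of a basis expansion. We assume neither smoothness nor a basis. For misspecified regression over convex classes, we improve the intermediate regime of Rakhlin et al. (2017) and prove a matching lower bound. Sec. 4.1 credits the sources of our techniques.

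## 2 Distillation Background

We observe $m$ independent inputs $X_1,\dots,X_m\in\mathcal X$ with a common law. The first $n\le m$ carry labels $Y_i\in\{0,1\}$, with Bayes probability $p_0(x)=\mathbb E[Y\mid X=x]$. The case $m=\infty$ means that the input law is known. Sec. 4.3 allows arbitrary label spaces.

The teacher is a function $\hat p:\mathcal X\to[0,1]$ independent of these data. It may have been trained on a held-out part of the same dataset, in which case we condition on that part. The student class $\mathcal F$ is any uniformly bounded class of at least two real functions. We assume that suprema are measurable and that the displayed minimizers exist and are chosen measurably.

**Distillation losses.** Up to terms free of the student's output $\phi$, the usual losses have the form $\ell(\phi,\pi)=a(\phi)-g(\pi)\phi$.

| Loss | $a(\phi)$ | $g(\pi)$ |
|---|---|---|
| Misclassification (predict 1 with probability $\phi\in[0,1]$) | $\phi$ | $2\pi$ |
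| Brier | $\phi^2/2$ | $\pi$ |
| Cross-entropy | $\log(1+e^{\phi})$ | $\pi$ |
| Squared error logit (SEL), one coordinate | $\phi^2/2$ | $\log\pi$ |
| Annealed cross-entropy | $\log(1+e^{\beta\phi})$ | $\beta\pi^\beta/(\pi^\beta+(1-\pi)^\beta)$ |

Write $L(f,p)=\mathbb E\,\ell(f(X),p(X))$, and write $L_m(f,p)$ for the average over the $m$ inputs. Let $f_0$ minimize $L(\cdot,p_0)$ over $\mathcal F$. The *excess risk* is $\mathcal E(f)=L(f,p_0)-L(f_0,p_0)$. *Vanilla KD* minimizes $L_m(\cdot,\hat p)$.

**Technical definitions.** For independent uniform signs $s_i$, let
$$R_k=R_k(\mathcal F)=\sup_{x_1,\dots,x_k\in\mathcal X}\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k s_if(x_i).$$
We write $\|\cdot\|_q$ for population $L^q$ norms. We identify a function with its values at the labeled inputs, and set $\langle z,z'\rangle_n=\frac1n\sum_{i\le n} z_iz_i'$ and $\|z\|_n^2=\langle z,z\rangle_n$. For $T\subseteq\mathcal F$, let
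$$\|z\|_T=\sup_{f,f'\in T}\langle z,f-f'\rangle_n .$$
The letters $c,C$ denote positive universal constants whose values may change.

## 3 The Minimax Value of a Teacher

Define the minimax excess risk
$$\mathfrak M(n,m,\varepsilon)=\inf_{\hat f}\ \sup_{(\mathbb P,\hat p):\,\|\hat p-p_0\|_2\le\varepsilon}\mathbb E\,\mathcal E(\hat f).$$
The infimum is over all procedures that see the data and the whole function $\hat p$ and return a member of $\mathcal F$.

**Theorem 1 (Minimax rate of distillation).** *Consider the misclassification loss. For every class $\mathcal F$ of $[0,1]$-valued functions, all $1\le n\le m\le\infty$, and all $\varepsilon\in(0,1]$,*
$$c\,\varepsilon R_{\lceil n\varepsilon^2\rceil}\ \le\ \mathfrak M(n,m,\varepsilon)\ \le\ C\big(\varepsilon R_{\lceil n\varepsilon^2\rceil}+R_m\big),$$
*where $R_\infty=0$ by convention. If $\mathcal X=\mathcal X'\times\{0,1\}$ and the students ignore the last coordinate, then also $\mathfrak M(n,m,\varepsilon)\ge cR_m$.*

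The proof is in App. E. The bounds match for every class when $m=\infty$. They match for every $m$ once the teacher sees one bit that the students do not.

The formula has a simple reading. Averaging $1/\varepsilon^2$ labels at a single input brings their noise down to the teacher's error, and $n$ labels provide $n\varepsilon^2$ such averages. Thm. 1 says that this accounting is correct even when no input ever repeats.

For $\varepsilon\ge n^{-1/2}$, the gain over training on labels is therefore the growth of $\sqrt kR_k$ between $k=n\varepsilon^2$ and $k=n$. A binary class of VC dimension $d$ has rate $\min\{\varepsilon,\sqrt{d/n}\}$, so the better source suffices. Lipschitz functions on $[0,1]^d$ with $d\ge3$ have rate $\varepsilon^{1-2/d}n^{-1/d}$. At $\varepsilon=n^{-1/d}$, each source alone gives $n^{-1/d}$, while together they give $n^{-2/d+2/d^2}$.

**Failure of pointwise corrections.** Call a student *pointwise corrected* if it minimizes
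$$L_m(f,\hat p)+\frac1n\sum_{i=1}^n\psi_i(Y_i)f(X_i).\tag{2}$$
The functions $\psi_i:\{0,1\}\to\mathbb R$ may depend on $\varepsilon$, the teacher, and all inputs. This includes weighted sums of soft and hard losses and the orthogonal loss. It also includes the $\gamma$-corrected loss of Dao et al., even when $\gamma$ uses the example's own label.

**Proposition 2 (Pointwise corrections miss the product rate).** *Fix $\nu\in(2,\infty)$ with conjugate exponent $\nu'$. Let $\mathcal X$ be the unit ball of the sequence space $\ell_{\nu'}$, and let $\mathcal F=\{x\mapsto(1+\langle w,x\rangle)/2:\|w\|_{\ell_\nu}\le1\}$. For the misclassification loss and $\varepsilon\in[n^{-1/2},1]$:*

- *The minimax risk satisfies $\mathfrak M(n,\infty,\varepsilon)\le C\varepsilon^{1-2/\nu}n^{-1/\nu}$.*
- *For every $m$, every pointwise corrected student (taking $w=0$ when (2) is constant) has worst-case expected excess risk at least $c_\nu\min\{\varepsilon,n^{-1/\nu}\}$, where $c_\nu>0$ depends only on $\nu$.*

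In the proof (App. F), the student spends its capacity fitting the noise in individual residuals. Shrinking the correction does not help, because it shrinks signal and noise equally.

## 4 Attaining the Optimal Rate

### 4.1 Combating label noise with residual denoising

We will use the labels only to compare the members of a coarse subclass, and rely on the teacher for finer comparisons. The following result, proved in App. B, provides that subclass.

**Lemma 3 (Coarse students).** *For any $x_1,\dots,x_n\in\mathcal X$ and $k\ge1$, there is $T\subseteq\mathcal F$ with $\log|T|\le32k$ such that, for independent standard normal $G_i$,*
$$\sup_{f\in\mathcal F}\min_{f'\in T}\|f-f'\|_n\le CR_k,\qquad \mathbb E\max_{f\in T}\frac1{\sqrt n}\sum_{i=1}^nG_if(x_i)\le C\sqrt k\,R_k .$$

Bounding the second quantity by an entropy integral would lose a factor $\log k$. We instead compare it with the Gaussian complexity of a $k$-point subsample.

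Lemma 3 is related to the decompositions of Bednorz & Latała (2014) and Bednorz & Martynek (2022), whose remainders are small in $L^1$. We need an $L^2$ remainder because the teacher's error is measured in $L^2$. The covering step in our proof is close to results of Rudelson & Vershynin (2006), and it uses a duality idea of Bourgain et al. (1989).

**The denoiser.** For $1\le k\le n$ and $e\in[0,1]$, set
$$v(k)=\max_{j\le k}\sqrt{j/n}\,R_j,\qquad \omega(e)=v\big(\max\{1,\lceil ne^2\rceil\}\big).$$
For $i\ge0$, let $v_i=2^iv(1)$, and let $k_i$ be the largest $k\le n$ with $v(k)\le v_i$. Let $T_i$ be the set given by Lemma 3 for $k_i$ and the labeled inputs. Given residuals $\xi\in[-1,1]^n$, define
$$\hat h\in\operatorname*{arg\,min}_{z\in[-1,1]^n}\ \omega(\|z\|_n)+\max_{i\ge0}\big(\|\xi-z\|_{T_i}-\lambda v_i\big)_+,\tag{3}$$
where $\lambda$ is a universal constant fixed in App. C. Thus $\hat h$ is a small vector whose correlations with the coarse students match those of $\xi$ up to the noise level.

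The program (3) is modeled on multiresolution and Dantzig-type estimators (Nemirovski, 1985; Candès & Tao, 2007) and on minimum distance estimation over nets (Yatracos, 1985). Adjusting a predictor to match moments is also the idea behind targeted learning (van der Laan & Rubin, 2006) and multiaccuracy (Kim et al., 2019). The gain here comes from matching the coarse students more tightly than the full class can be matched.

**Theorem 4 (Residual denoising).** *Let $(X_i,\xi_i)_{i\le n}$ be i.i.d. with $|\xi_i|\le1$, and let $h(x)=\mathbb E[\xi\mid X=x]$. For every $\varepsilon\in[n^{-1/2},1]$ with $\|h\|_2\le\varepsilon$,*
$$\mathbb E\|\hat h-h\|_{\mathcal F}\ +\ \mathbb E\sup_{f,f'\in\mathcal F}\Big\{\langle\hat h,f-f'\rangle_n-\mathbb E[\xi\,(f-f')(X)]\Big\}\ \le\ C\varepsilon R_{\lceil n\varepsilon^2\rceil}.$$

The proof is in App. C. The denoiser uses neither $\varepsilon$ nor the input law.

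### 4.2 Correcting the loss with denoised residuals

Suppose that $a$ is $B$-Lipschitz on an interval containing the students' values. Suppose also that $|g|,|g'|,|g''|\le B$ on an interval containing the values of $p_0$ and $\hat p$. Apply (3) to $\xi_i=g'(\hat p(X_i))(Y_i-\hat p(X_i))/B$, and fit
$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F}\ L_m(f,\hat p)-B\langle\hat h,f\rangle_n.\tag{Denoised KD}$$
With $\xi$ in place of $\hat h$, this is the orthogonal loss of Dao et al.

**Theorem 5 (Denoised KD analysis).** *Let $\varepsilon\in[n^{-1/2},1]$ satisfy $\|\hat p-p_0\|_2\le\varepsilon$. If $g$ is affine, then for every $\mathcal F$,*
$$\mathbb E\,\mathcal E(\hat f)\le CB\big(\varepsilon R_{\lceil n\varepsilon^2\rceil}+R_m\big).$$
*For general $g$, if $\mathcal F$ is convex and $a$ is $\sigma$-strongly convex, then*
$$\frac\sigma2\,\mathbb E\|\hat f-f_0\|_2^2\le\mathbb E\,\mathcal E(\hat f)\le CB\big(\varepsilon R_{\lceil n\varepsilon^2\rceil}+R_m\big)+\frac{B^2}{2\sigma}\|\hat p-p_0\|_4^4 .$$

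The proof is in App. D. To show sharpness for curved losses, call $\mathcal F$ *$\alpha$-regular*, for $\alpha\in(0,1/2)$, if it is convex and there is $A\ge1$ such that, for every $k$:

- $R_k\le Ak^{-\alpha}$.
- The restriction of $\mathcal F$ to some $k$ distinct inputs contains an axis-parallel cube of half-side $k^{-\alpha}/A$.

For example, Hölder balls of smoothness $\beta<d/2$ on $[0,1]^d$ are $\beta/d$-regular. Below, $\lesssim$ and $\asymp$ hide constants that depend only on $\mathcal F$.

**Theorem 6 (Minimax rates for squared losses).** *Let $\mathcal F$ be $\alpha$-regular with values in $g([\frac14,\frac34])$, and let $m=\infty$. Consider all problems in which $p_0$ and $\hat p$ take values in $[\frac18,\frac78]$ and $\|\hat p-p_0\|_4\le\varepsilon\le1$.*

- *For the Brier loss, the minimax excess risk is $\asymp\min\{\varepsilon^2,\varepsilon^{1-2\alpha}n^{-\alpha}\}$.*
- *For SEL, if $\mathcal F$ contains all constants near $\log\frac12$, it is $\asymp\min\{\varepsilon^2,\varepsilon^{1-2\alpha}n^{-\alpha}\}+\varepsilon^4$.*

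The proof is in App. G. For SEL, the plug-in and orthogonal analyses together give $\min\{\varepsilon^2,n^{-\alpha}+\varepsilon^4\}$. The minimax rate is of smaller order throughout the range $n^{-\alpha/(1+2\alpha)}\ll\varepsilon\ll n^{-\alpha/4}$. Below that range, Vanilla KD is optimal.

### 4.3 Synthetic augmentation analysis

Dao et al. asked for a guarantee for students trained on generated inputs. Let $\mathbb P$ be the law of a real example $Z=(X,Y)$, now with any label space. Let $\mathbb Q$ be the law of a generated input with a label drawn from the teacher. We measure the combined error of generator and teacher by the Hellinger distance, $H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. Let $\mathcal L=\{z\mapsto\ell_f(z):f\in\mathcal F\}$ be any bounded loss class.

1. Pair each real $Z_i$ with a fresh $Z_i'\sim\mathbb Q$ and a uniform sign $\xi_i$. Set $W_i=(Z_i,Z_i')$ if $\xi_i=1$, and $W_i=(Z_i',Z_i)$ otherwise.
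2. Apply (3) to $(W_i,\xi_i)_{i\le n}$, with the class of functions $\bar\ell_f(z,z')=\ell_f(z)-\ell_f(z')$.
3. Let $\hat f$ minimize $\langle\hat h,\bar\ell_f\rangle_n$ plus the average of $\ell_f$ over $m$ synthetic examples.

**Theorem 7 (Synthetic augmentation).** *If $H(\mathbb P,\mathbb Q)\le\varepsilon$ and $\varepsilon\in[n^{-1/2},1]$, then*
$$\mathbb E\big[\mathbb P\ell_{\hat f}\big]-\inf_{f\in\mathcal F}\mathbb P\ell_f\le C\big(\varepsilon R_{\lceil n\varepsilon^2\rceil}(\mathcal L)+R_m(\mathcal L)\big).$$
*For binary misclassification and every $\mathcal F$, no procedure improves on the first term by more than a universal constant in the worst case, even if it knows $\mathbb Q$.*

The proof is in App. H. Taking the generator to be a source of real unlabeled inputs gives a multiclass guarantee with no explicit dependence on the number of classes or on small probabilities.

### 4.4 Self-distillation analysis

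Denoising also helps when the labeled sample is all we have. Consider the Brier loss and $2n$ labeled examples. Put
$$\delta=n^{-\alpha/(1+2\alpha)},\qquad\Delta=\|f_0-p_0\|_2 .$$
On the first half, fit a teacher $\hat p\in\mathcal F$ by least squares over a minimal empirical $\delta$-net of $\mathcal F$. On the second half, run Denoised KD with $m=n$.

**Theorem 8 (Self-distillation).** *Let $\mathcal F$ be $\alpha$-regular with values in $[\frac14,\frac34]$. For every $\mathbb P$, this student satisfies*
$$\mathbb E\,\mathcal E(\hat f)\lesssim\delta^2+\Delta^{1-2\alpha}n^{-\alpha}.$$
*For each $\Delta\in[0,1]$, this is the minimax rate over all distributions with approximation error at most $\Delta$.*

The proof is in App. I. Rakhlin et al. (2017) obtained $\delta^2+\min\{\Delta^2,n^{-\alpha}\}$, without assuming convexity. For convex classes, Thm. 8 improves that rate whenever $\delta\ll\Delta\ll1$.

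## 5 Conclusion

A teacher with error $\varepsilon$ changes the minimax rate of classification from $R_n$ to $\varepsilon R_{\lceil n\varepsilon^2\rceil}$, for every student class. Realizing this gain can require pooling the residuals before they enter the student's loss.

Three limitations remain. First, our results are worst-case over input laws and teachers. Second, the denoiser uses nets that may be exponentially large, so we do not claim computational efficiency. Third, for curved losses we prove matching lower bounds only for regular classes, and our SEL bounds need probabilities bounded away from zero. Efficient denoisers for specific architectures, and a localized form of (1) for all convex classes, are natural next steps.

## A Preliminaries

We use symmetrization and the inequalities of Fano, Pinsker, and Efron–Stein in their standard forms (Boucheron et al., 2013; Wainwright, 2019). We also use two comparison principles from these texts.

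- **Contraction.** If each $\varphi_i$ is $b$-Lipschitz, then $\mathbb E\sup_f\sum_i s_i\varphi_i(f(x_i))\le b\,\mathbb E\sup_f\sum_is_if(x_i)$.
- **Sudakov–Fernique.** If centered Gaussian vectors satisfy $\mathbb E(U_f-U_{f'})^2\le\mathbb E(V_f-V_{f'})^2$ for all $f,f'$, then $\mathbb E\max U_f\le\mathbb E\max V_f$.

Write $S_k=kR_k$ and $S_0=0$.

**Lemma 9 (Properties of $R_k$).**

*(a) $S_k$ is nondecreasing, $R_k$ is nonincreasing, and $|f-f'|\le2R_1$ for all $f,f'\in\mathcal F$.*

*(b) For $j\le k$, $S_j\le2\sqrt{j/k}\,S_k$. Equivalently, $\sqrt jR_j\le2\sqrt kR_k$.*

*(c) For real weights $t_i$, let $N(\tau)=\#\{i:|t_i|>\tau\}$. Then $\mathbb E\sup_f\sum_is_it_if(x_i)\le\int_0^\infty S_{N(\tau)}\,d\tau$.*

*(d) $\mathbb E\sup_f\sum_{i\le k}G_if(x_i)\le4S_k$.*

*(e) If $|h|\le1$, $\|h\|_2\le\varepsilon$, and $\varepsilon\in[n^{-1/2},1]$, then*
$$\mathbb E\sup_{f,f'}\big\{\langle h,f-f'\rangle_n-\mathbb E[h(f-f')]\big\}\le12\,\varepsilon R_{\lceil n\varepsilon^2\rceil}.$$

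**Proof.** (a) By Jensen's inequality, adding an independent centered term cannot decrease an expected supremum. An average over $k+1$ points is the mean of its $k$-point subaverages, so $R_{k+1}\le R_k$. Finally, $2R_1=\sup_x(\sup_ff(x)-\inf_ff(x))$.

(b) Repeat each of $j$ points $b=\lfloor k/j\rfloor\ge k/(2j)$ times. A sum of $b$ signs is symmetric and has mean absolute value at least $\sqrt{b/2}$, by Khintchine's inequality. Jensen's inequality over these absolute values gives $S_k\ge S_{bj}\ge\sqrt{b/2}\,S_j$.

(c) By symmetry we may replace $t_i$ by $|t_i|=\int_0^\infty\mathbf 1\{|t_i|>\tau\}\,d\tau$. Then move the supremum inside the integral.

(d) Apply (c) with $t_i=|G_i|$, then (b) and Jensen's inequality. The result is at most $2S_k\int_0^\infty\Pr(|G_1|>\tau)^{1/2}d\tau\le2\sqrt\pi\,S_k$.

(e) Let $k=\lceil n\varepsilon^2\rceil\le2n\varepsilon^2$. By (a), $S_N\le(N+k)R_k$ for every $N$. Symmetrization and (c) bound the left side by
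$$\frac4n\,\mathbb E\int_0^1(N(\tau)+k)R_k\,d\tau=4\Big(\mathbb E|h|+\frac kn\Big)R_k\le12\varepsilon R_k.\qquad\blacksquare$$

## B Proof of Lemma 3: Coarse students

Let $\mu$ be the empirical law of $x_1,\dots,x_n$. In this section only, $\|\cdot\|_q$ denotes the $L^q(\mu)$ norm.

**Bounding local packings.** Let $j\ge1$ and $t\ge512R_j$. Suppose $f_1,\dots,f_M\in\mathcal F$ satisfy $\|f_a-f_*\|_4\le2t$ for some $f_*$, and $\|f_a-f_b\|_4>t$ for $a\ne b$. We claim that
$$\log M\le12j.\tag{4}$$

Put $h_a=(f_a-f_*)^3/(2t)^3$. Then $\int|h_a|^{4/3}d\mu\le1$, and hence $\|h_a\|_1\le1$. Let $\Lambda_a(f)=\int h_af\,d\mu$. For a linear functional $\Lambda$, define the seminorm $[\Lambda]=\sup_{f,f'\in\mathcal F}\Lambda(f-f')$. Since $(y^3-z^3)(y-z)\ge(y-z)^4/4$,
$$[\Lambda_a-\Lambda_b]\ge\int(h_a-h_b)(f_a-f_b)\,d\mu>t/32 .$$

Let $P_a$ be the law on $\mathcal X\times\{1,-1,0\}$ whose densities with respect to $\mu$ on the three layers are $(h_a)_+$, $(h_a)_-$, and the constant $1-\|h_a\|_1$. Because $\log z\le3z^{1/3}$,
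$$\mathrm{KL}\big(P_a\,\|\,\mu\otimes\mathrm{Unif}\{1,-1,0\}\big)\le\log3+\int|h_a|\log|h_a|\,d\mu\le5 .$$

Given $j$ draws $(U_i,\eta_i)$ from $P_a$, the functional $\hat\Lambda(f)=\frac1j\sum_i\eta_if(U_i)$ is unbiased for $\Lambda_a$. Symmetrization and Lemma 9(a) give $\mathbb E[\hat\Lambda-\Lambda_a]\le4R_j$ for this seminorm. By Markov's inequality, $[\hat\Lambda-\Lambda_a]\le t/64$ with probability at least $1/2$. On that event, the nearest $\Lambda_b$ to $\hat\Lambda$ is $\Lambda_a$. Fano's inequality now yields $\frac12\log M\le5j+\log2$, which proves (4).

**Building covers.** Write $R=R_k$ and $t_l=2^{10+l}R$. Let $D\ge0$ be the least integer with $4^D\ge k$. We construct $t_l$-covers $\mathcal N_l\subseteq\mathcal F$ of $\mathcal F$ in $L^4(\mu)$, for $l=D,\dots,0$.

By Lemma 9(a,b), $t_D\ge2R_1$ bounds the diameter of $\mathcal F$, so $\mathcal N_D$ can be a single function. For $l<D$, take a maximal $t_l$-separated subset of $\mathcal F$ in the ball of radius $2t_l$ around each member of $\mathcal N_{l+1}$. Let $\mathcal N_l$ be the union of these sets.

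Take $j=\lceil k4^{-l}\rceil\le2k4^{-l}$. Lemma 9(b) gives $R_j\le2^{l+1}R$, so (4) applies at $t=t_l$. Summing over levels,
$$\log|\mathcal N_l|\le32k4^{-l}.\tag{5}$$
Set $T=\mathcal N_0$. It has the required size and covering radius.

**Comparing with a subsample.** Assign to each member of $\mathcal N_l$ a nearest member of $\mathcal N_{l+1}$ as its parent. For $f\in T$, let $f^{(l)}$ be its ancestor in $\mathcal N_l$. For distinct $f,f'\in T$, let $l(f,f')<D$ be the largest level at which their ancestors differ. If this level is $l$, then
$$\|f-f'\|_4\le2(t_1+\dots+t_{l+1})\le8t_l .$$

Draw $U_1,\dots,U_k$ independently from $\mu$, with empirical law $\mu_k$. Put $b_l=2^{4l/3}R$ and $\varphi_l(z)=\min\{z^2,b_l^2\}$, and define
$$E_l=\sup_{f,f'\in\mathcal F}\int\varphi_l(f-f')\,d(\mu-\mu_k)\ \ge0 .$$
The function $\varphi_l$ is $2b_l$-Lipschitz, so symmetrization and contraction give $\mathbb EE_l\le8b_lR$. Also $z^2\le\varphi_l(z)+z^4/b_l^2$. Hence, whenever $l(f,f')=l$,
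$$\|f-f'\|_2^2\le\int(f-f')^2d\mu_k+\rho_l^2,\qquad\text{where }\rho_l^2=E_l+\frac{(8t_l)^4}{b_l^2}.\tag{6}$$
Our choice of $b_l$ gives $\mathbb E\rho_l^2\le C2^{4l/3}R^2$.

**Bounding the Gaussian complexity.** Condition on the $U_i$. Using independent standard normals, define
$$V_f=\frac1{\sqrt k}\sum_{i\le k}G_i'f(U_i)+\sum_{l<D}\rho_l\,G'_{l,f^{(l)}},\qquad f\in T.$$
By (6), the increments of $V$ dominate those of $n^{-1/2}\sum_iG_if(x_i)$. Apply Sudakov–Fernique, Lemma 9(d), and (5), and then average over the $U_i$:
$$\mathbb E\max_{f\in T}\frac1{\sqrt n}\sum_{i\le n}G_if(x_i)\le4\sqrt kR+\sum_{l<D}\mathbb E\rho_l\sqrt{2\log|\mathcal N_l|}\le C\sqrt kR\Big(1+\sum_{l\ge0}2^{-l/3}\Big).\qquad\blacksquare$$

## C Proof of Thm. 4: Residual denoising

Condition on the inputs and let $\zeta=\xi-h$. Write $\Phi(z)=\max_i(\|z\|_{T_i}-\lambda v_i)_+$, so that the objective in (3) is $J(z)=\omega(\|z\|_n)+\Phi(\xi-z)$. It is lower semicontinuous, so a minimizer exists.

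**Bounding the noise.** The coordinates of $\zeta$ are independent, centered, and bounded by 2. Symmetrize, contract, and bound the resulting Rademacher average by $\sqrt{\pi/2}$ times the Gaussian one. Lemma 3 then gives
$$\mathbb E\|\zeta\|_{T_i}\le C_1\sqrt{k_i/n}\,R_{k_i}\le C_1v_i$$
for a universal $C_1$. Fix $\lambda=C_1+1$.

Changing one residual changes $\|\zeta\|_{T_i}$ by at most $4R_1/n$. By Efron–Stein, its variance is at most $4R_1^2/n=4v(1)^2$. Since $(y-b)_+\le y^2/(4b)$ for $b>0$,
$$\mathbb E\,\Phi(\zeta)\le\sum_{i\ge0}\frac{4v(1)^2}{4v_i}=2v(1).$$
Therefore $\mathbb EJ(h)\le3\omega(\|h\|_n)$.

**Bounding the error by $J(h)$.** Let $e=\max\{\|h\|_n,\|\hat h\|_n\}$. Since $J(\hat h)\le J(h)$, each of $\omega(e)$, $\Phi(\xi-h)$, and $\Phi(\xi-\hat h)$ is at most $J(h)$.

Let $j=\max\{1,\lceil ne^2\rceil\}$, and let $i$ be the least index with $v_i\ge v(j)$. Then $k_i\ge j$ and $v_i\le2\omega(e)$. Moreover, $eR_{k_i}\le\sqrt{j/n}\,R_j\le\omega(e)$. Rounding $f$ and $f'$ to $T_i$ and using Cauchy–Schwarz,
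$$\|\hat h-h\|_{\mathcal F}\le\|\xi-\hat h\|_{T_i}+\|\xi-h\|_{T_i}+CeR_{k_i}\le2\lambda v_i+2J(h)+C\omega(e)\le CJ(h).$$

**Averaging over the inputs.** Let $k=\lceil n\varepsilon^2\rceil$. Lemma 9(a,b) and the monotonicity of $\omega$ give $\omega(e)\le3\max\{e,\varepsilon\}R_k$ for all $e\in[0,1]$. Since $\mathbb E\|h\|_n\le\varepsilon$, we obtain $\mathbb E\|\hat h-h\|_{\mathcal F}\le C\varepsilon R_k$. Adding Lemma 9(e) bounds the second term in the theorem. ∎

## D Proof of Thm. 5: Denoised KD analysis

Here $h=g'(\hat p)(p_0-\hat p)/B$, so $\|h\|_2\le\varepsilon$. By Taylor's theorem, $g(p_0)=g(\hat p)+Bh+r$ with $|r|\le\frac B2(\hat p-p_0)^2$.

Let $u=\hat f-f_0$ and $\Gamma(f)=L(f,\hat p)-L_m(f,\hat p)$. Comparing the student's objective at $\hat f$ and at $f_0$ gives
$$\mathcal E(\hat f)\le\sup_{f,f'}\{\Gamma(f)-\Gamma(f')\}+B\big\{\langle\hat h,u\rangle_n-\mathbb E_X[hu]\big\}-\mathbb E_X[ru].$$
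The loss is $2B$-Lipschitz in $\phi$, so the first term has mean at most $8BR_m$ by symmetrization and contraction. Thm. 4 bounds the second term. If $g$ is affine, the third vanishes.

Under the convexity assumptions, optimality of $f_0$ gives $\mathcal E(\hat f)\ge\frac\sigma2\|u\|_2^2$. Hence
$$|\mathbb E_X[ru]|\le\frac B2\|\hat p-p_0\|_4^2\,\|u\|_2\le\frac12\mathcal E(\hat f)+\frac{B^2}{4\sigma}\|\hat p-p_0\|_4^4 ,$$
and rearranging completes the proof. ∎

The same comparison, without a correction, shows that Vanilla KD satisfies
$$\mathcal E(\hat f)\le\sup_{f,f'}\{\Gamma(f)-\Gamma(f')\}+B\|\hat p-p_0\|_2\,\|\hat f-f_0\|_2.\tag{7}$$

## E Proof of Thm. 1: Minimax rate of distillation

**Upper bound.** For $\varepsilon\ge n^{-1/2}$, apply Thm. 5 with $B=2$. For smaller $\varepsilon$ we have $\lceil n\varepsilon^2\rceil=1$, and (7) bounds the risk of Vanilla KD by $16R_m+4\varepsilon R_1$.

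**A hard family.** Let $k=\lceil n\varepsilon^2\rceil$ and $\theta=c_0\varepsilon$. Fix inputs $x_1,\dots,x_k$, possibly with repeats. Fix probabilities $\pi_i^{\pm}\in[\frac18,\frac78]$ with $|\pi_i^+-\pi_i^-|\le2\theta$. Draw uniform signs $s_1,\dots,s_k$. Generate each example by drawing $I$ uniformly from $\{1,\dots,k\}$, setting $X=x_I$, and drawing $Y\sim\mathrm{Ber}(\pi_I^{s_I})$.

We reveal the indices and the input law to the learner. Unlabeled inputs carry no information about the signs. Let $M_i$ be the posterior mean of $s_i$. We claim that
$$\mathbb E|M_i|\le5c_0,\qquad\mathbb E\sup_{f}\frac1k\sum_iM_if(x_i)\le9\sqrt{c_0}\,R_k.\tag{8}$$

Given the indices, $\mathbb E|M_i|$ is the total variation distance between the two possible laws of the labels at index $i$. Each such label contributes KL divergence at most $(2\theta)^2\cdot\frac{64}7\le37\theta^2$, and there are $n/k\le\varepsilon^{-2}$ of them on average. Pinsker's and Jensen's inequalities give the first bound.

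Given the indices, the $M_i$ are independent and centered. Let $N(\tau)=\#\{i:|M_i|>\tau\}$. Symmetrization, Lemma 9(b,c), and Jensen's inequality give
$$\mathbb E\sup_f\sum_iM_if(x_i)\le2\int_0^1\mathbb ES_{N(\tau)}\,d\tau\le4S_k\Big(\int_0^1\frac{\mathbb EN(\tau)}k\,d\tau\Big)^{1/2}\le4\sqrt{5c_0}\,S_k .$$
This proves (8).

**Lower bound.** Take $\hat p\equiv\frac12$, $\pi_i^\pm=\frac12\pm\theta$, and $c_0=1/324$. Then $|\hat p-p_0|\le\theta\le\varepsilon$. Up to a term free of $f$, the risk is $-\frac{2\theta}k\sum_is_if(x_i)$. For any learner, $\mathbb E[s_i\hat f(x_i)]=\mathbb E[M_i\hat f(x_i)]$. By (8), its average excess risk is at least
$$2\theta\Big(\mathbb E\sup_f\frac1k\sum_is_if(x_i)-\frac{R_k}2\Big).$$
Taking the supremum over $x_1,\dots,x_k$ gives $\mathfrak M(n,m,\varepsilon)\ge\varepsilon R_k/324$.

**The term $R_m$.** Let $Y$ equal the last coordinate of $X$, and let the teacher output that coordinate. This teacher is exact. The data then amount to $m$ labeled examples from an arbitrary law on $\mathcal X'\times\{0,1\}$. The preceding bound, with $(m,1)$ in place of $(n,\varepsilon)$, gives $\mathfrak M\ge R_m/324$. ∎

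## F Proof of Prop. 2: Pointwise corrections

Since $\nu'<2$, a coordinatewise bound gives $\mathbb E\|\sum_{i\le k}s_ix_i\|_{\ell_{\nu'}}^{\nu'}\le\sum_i\|x_i\|_{\ell_{\nu'}}^{\nu'}\le k$. Hence $R_k\le k^{-1/\nu}$, and Thm. 1 proves the first claim.

For the second, let $\kappa=n^{-1/\nu}$ and $\theta=\min\{\varepsilon,\kappa\}/448$. Let $X=(e_0+e_I)/2$, with $I$ uniform on $\{1,\dots,N\}$. Take $\hat p\equiv\frac12$, and consider the two problems $p_0\equiv\frac12\pm\theta$. Comparison with $w=\pm e_0$ shows that the student with weights $w$ has excess risk at least
$$\tfrac\theta2\big(1\mp w_0-N^{-1/\nu}\big).\tag{9}$$

For $N\ge n^2$, the labeled indices $I_1,\dots,I_n$ are distinct with probability at least $1/2$. Condition on inputs with this property, which fixes the $\psi_i$.

The term $L_m(f,\hat p)$ is constant. With $b_i=-\psi_i(Y_i)$, the student therefore maximizes $\langle w,z\rangle$ for $z=(\sum_ib_i)e_0+\sum_ib_ie_{I_i}$. If $b\ne0$, equality in Hölder's inequality gives
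$$w_0=\operatorname{sign}(z_0)\big(|z_0|/\|z\|_{\ell_{\nu'}}\big)^{\nu'-1}.$$
Say that the student *succeeds* in problem $\pm$ if $\pm\sum_ib_i>\kappa\sum_i|b_i|$. Since $\kappa\sum_i|b_i|\le\|b\|_{\ell_{\nu'}}$, failure implies $\pm w_0\le2^{-1/\nu}$.

Couple the two label vectors so that each label differs with probability $2\theta$, and let $b^\pm$ be the resulting vectors. Put
$$K=\sum_i\max_y|\psi_i(y)|,\qquad D=\sum_i|b_i^+-b_i^-|.$$
If $K=0$, the student fails in both problems, so assume $K>0$. Success in both requires $D>\kappa\sum_i|b_i^+|$.

The sum $\sum_i|b_i^+|$ lies in $[0,K]$ and has mean at least $K/4$. It is therefore at least $K/8$ with probability at least $1/7$. Also $\mathbb ED\le4\theta K$, so $\Pr(D>\kappa K/8)\le32\theta/\kappa\le1/14$. With probability at least $1/14$, the student thus fails in at least one problem.

Removing the conditioning, one of the two problems has failure probability at least $1/56$. Taking $N$ large in (9) proves the claim. ∎

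## G Proof of Thm. 6: Squared losses

**Upper bounds.** By (7) and strong convexity, Vanilla KD has excess risk $\lesssim\varepsilon^2$. For $\varepsilon<n^{-1/2}$ this is the claimed rate. Otherwise Thm. 5 gives $\lesssim\varepsilon^{1-2\alpha}n^{-\alpha}$, with an additional $\varepsilon^4$ for SEL. Use whichever procedure has the smaller bound, and note that $\varepsilon^4\le\varepsilon^2$.

**The first lower bound.** Use the family of App. E on $k$ distinct inputs where $\mathcal F$ contains a cube with center $(z_i)$ and half-side $r=k^{-\alpha}/A$. Set $g(\hat p(x_i))=z_i$ and $g(\pi_i^\pm)=z_i\pm\theta$. For small $c_0$ and either loss, $\pi_i^\pm\in[\frac18,\frac78]$ and $|\pi_i^\pm-\hat p(x_i)|\le\theta$.

With $u_i=f(x_i)-z_i$, the risk is, up to a term free of $f$,
$$\frac1k\sum_i\big(u_i^2/2-\theta s_iu_i\big).$$
Let $r'=\min\{r,\theta\}$. The feasible choice $u_i=r's_i$ has value at most $-\theta r'/2$.

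For any learner we may replace $s_i$ by $M_i$ in expectation. Completing the square and using $M_i^2\le|M_i|$, its expected value is at least $-5c_0\theta^2/2$. Dropping the square and using (8), it is also at least $-9\sqrt{c_0}A^2\theta r$.

Choose $c_0$ with $5c_0\le\frac12$ and $9\sqrt{c_0}A^2\le\frac14$. The learner's expected value is then at least $-\theta r'/4$. Its average excess risk is at least
$$\theta r'/4\gtrsim\min\{\varepsilon^2,\varepsilon^{1-2\alpha}n^{-\alpha}\}.\tag{10}$$

**The term $\varepsilon^4$.** We use a mixture argument of the kind in Balakrishnan et al. (2023). Let $X$ be uniform on $N$ distinct inputs, and let $\hat p\equiv\frac12$. Under the null, $p_0\equiv\frac12$. Under the alternative, $p_0(x_i)=(1+\theta s_i)/2$ with uniform signs, so that
$$\log p_0(x_i)=\log\tfrac12+\kappa+\tau s_i,\qquad\kappa=\tfrac12\log(1-\theta^2),\quad\tau=\operatorname{artanh}\theta .$$
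For small $c_0$, the constants $\log\frac12$ and $\log\frac12+\kappa$ belong to $\mathcal F$.

Let $u=\hat f-\log\frac12$. Under the null, the excess risk is $\frac12\|u\|_2^2$. Under the alternative, comparison with the second constant shows that the mean excess risk is at least $\frac12\mathbb E\|u-\kappa\|_2^2-\tau R_N$.

The two data laws can be coupled to agree unless a labeled input repeats, which has probability at most $n^2/N$. Since $\|u\|_2^2+\|u-\kappa\|_2^2\ge\kappa^2/2$, the two mean excess risks sum to at least $(1-n^2/N)\kappa^2/4-\tau R_N$. Let $N\to\infty$ and use $|\kappa|\ge\theta^2/2$. ∎

## H Proof of Thm. 7: Synthetic augmentation

Let $q_+$ and $q_-$ be densities of $\mathbb P\otimes\mathbb Q$ and $\mathbb Q\otimes\mathbb P$ with respect to a common measure. Then $W$ has density $(q_++q_-)/2$, and $h=\mathbb E[\xi\mid W]=(q_+-q_-)/(q_++q_-)$. Consequently
$$\mathbb Eh^2=\frac12\int\frac{(q_+-q_-)^2}{q_++q_-}\le\int(\sqrt{q_+}-\sqrt{q_-})^2\le2H^2(\mathbb P,\mathbb Q)\le2\varepsilon^2 .$$

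Moreover, $\mathbb E[\xi\,\bar\ell_f(W)]=\mathbb P\ell_f-\mathbb Q\ell_f$, and the class $\{\bar\ell_f\}$ has complexity at most $2R_k(\mathcal L)$ at each sample size $k$. Apply Thm. 4 at level $\min\{1,\sqrt2\varepsilon\}$. It shows that $\langle\hat h,\bar\ell_f-\bar\ell_{f'}\rangle_n$ estimates $(\mathbb P-\mathbb Q)(\ell_f-\ell_{f'})$ with expected uniform error at most $C\varepsilon R_{\lceil n\varepsilon^2\rceil}(\mathcal L)$.

The synthetic average estimates $\mathbb Q(\ell_f-\ell_{f'})$ with expected uniform error at most $4R_m(\mathcal L)$. The excess risk of the minimizer is at most the sum of these two uniform errors.

For the lower bound, use the misclassification family of App. E. Let $\mathbb Q$ have the same input law and uniform labels. Then $H^2(\mathbb P,\mathbb Q)\le4\theta^2\le\varepsilon^2$, and $R_k(\mathcal L)\le R_k(\mathcal F)$ by contraction. ∎

## I Proof of Thm. 8: Self-distillation

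**Comparing norms.** By Lemma 3, every empirical $L^2$ covering number of $\mathcal F$ at radius $t\le1$ has logarithm $\lesssim t^{-1/\alpha}$. Note that $\delta^{-1/\alpha}=n\delta^2$.

Let $V=\sup_f(\|f-f_0\|_2-2\|f-f_0\|_n)$. For functions bounded by 1, Györfi et al. (2002, Thm. 11.2) show that
$$\Pr(V>t)\le3\,\mathbb E\,\mathcal N_{2n}(\sqrt2\,t/24)\,e^{-nt^2/288},$$
where $\mathcal N_{2n}$ is the empirical $L^2$ covering number on $2n$ sample points. Integrating gives $\mathbb EV^2\lesssim\delta^2$ on either half of the data.

**Bounding the teacher's error.** On the first half, let $f_1$ be a net point within $\delta$ of $f_0$. The least squares inequality gives
$$\|\hat p-p_0\|_n^2\le\|f_1-p_0\|_n^2+2\|\hat p-f_1\|_n\,U,$$
where $U$ is the maximum of $|\langle Y-p_0,f-f_1\rangle_n|/\|f-f_1\|_n$ over the net, with $0/0=0$. Hoeffding's inequality and a union bound, conditional on the inputs, give $\mathbb EU^2\lesssim\delta^2$. Hence $\mathbb E\|\hat p-f_0\|_n^2\lesssim\Delta^2+\delta^2$. The bound on $V$ then yields $\mathbb E\|\hat p-p_0\|_2^2\lesssim\Delta^2+\delta^2$.

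**Bounding the student's error.** On the second half, $B=1$ and $h=p_0-\hat p$. Let $u=\hat f-f_0$ and $D=\mathbb E_X[(f_0-p_0)u]$. Convexity gives $D\ge0$, and $\mathcal E(\hat f)=\frac12\|u\|_2^2+D$. Optimality of $\hat f$ gives
$$\tfrac12\|u\|_n^2+D\le\|\hat h-h\|_{\mathcal F}+\big\{D-\langle f_0-p_0,u\rangle_n\big\}.\tag{11}$$
Since $\|u\|_2^2\le8\|u\|_n^2+2V^2$, the excess risk is at most $V^2$ plus eight times the right side of (11).

Condition on the teacher. Bound the first term of (11) by Thm. 4 at level $\max\{\|\hat p-p_0\|_2,\delta\}$. Bound the second by Lemma 9(e) at level $\max\{\Delta,\delta\}$. Jensen's inequality over the teacher then gives
$$\mathbb E\,\mathcal E(\hat f)\lesssim\delta^2+(\Delta+\delta)^{1-2\alpha}n^{-\alpha}.$$
This is the stated bound, because $\delta^{1-2\alpha}n^{-\alpha}=\delta^2$.

**Lower bound.** Use the Brier construction behind (10), with $2n$ labels and $\varepsilon=\max\{\Delta,\delta\}$. If $\Delta\ge\delta$, each $p_0$ lies within $\theta\le\Delta$ of the center of the cube. If $\Delta<\delta$, then $r\asymp\delta$, so $\theta\le r$ for small $c_0$, and $p_0$ agrees with a member of $\mathcal F$ on the support. In both cases the approximation error is at most $\Delta$. Since $\varepsilon\ge\delta$, the bound (10) is of order $\varepsilon^{1-2\alpha}n^{-\alpha}\asymp\delta^2+\Delta^{1-2\alpha}n^{-\alpha}$. ∎
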